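# The Limits of Locality in Blind Source Separation

Claude

*Autonomous unpublished manuscript*

With as many sources as sensors, blind source separation (BSS) is a local problem: after whitening, the Hessian of the logarithmic density at one suitable point determines the mixing matrix. We show that a single additional source destroys this property. Let an $n\times m$ mixing matrix with $m>n\ge 2$ have its columns in general position. Then every smooth positive function agrees on any given bounded open set, up to a constant factor, with the density of a mixture of independent, nongaussian, possibly unbounded sources. We also determine how much Hölder smoothness this requires. For almost every such matrix, and for all of them if $m=n+1$, the critical exponent is exactly $(n-1)(m-1)/(m-n)$. For rational matrices in general position, it is given by a sum-difference constant of the kind arising in the Kakeya problem, and it can be strictly larger.

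## 1 Introduction

Linear blind source separation seeks the matrix $\mathbf A$ in a mixture $\mathbf X=\mathbf{AS}$ of independent sources. If $\mathbf A$ is invertible, the sources are nondegenerate, and at most one is gaussian, the law of $\mathbf X$ determines $\mathbf A$ up to scaling and permutation (Comon, 1994). Theis (2004) derived this from the separators
$$R_{ij}[f]:=f\,\partial_i\partial_jf-(\partial_if)(\partial_jf),$$
which vanish for $i\ne j$ when $f$ is a product of one-dimensional functions. His theorem 3 shows that little of the law is needed. For whitened data, it suffices to know the logarithmic Hessian of the density at one point where its eigenvalues are distinct (see also Lin, 1998; Theis, Puntonet, & Lang, 2003). Yeredor (2000) gave a parallel method for the characteristic function.

Two parts of this theory are known to extend to underdetermined mixtures, which have more sources than sensors. First, the full law still determines $\mathbf A$ when the sources are nongaussian and no two columns are collinear (Kagan, Linnik, & Rao, 1973; Eriksson & Koivunen, 2004). Wang and Seigal (2024) settle the case of one gaussian source. Second, derivatives of the logarithmic characteristic function still yield algorithms (Comon & Rajih, 2006; Goyal, Vempala, & Xiao, 2014). One might therefore expect that higher derivatives of the density, or at least its values on an open set, also determine $\mathbf A$.

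We show that they do not. Near a point where the density is smooth and positive, the only consequence of a linear mixing model is that the separators vanish between groups of sensors that, in suitable coordinates, share no source (corollary 1). If $\mathbf A$ admits no such splitting, there is no local consequence at all (theorem 1). In that case, for source densities with bounded derivatives, every nearby matrix reproduces the conditional law on a bounded window where the density is bounded below, using sources close to the true ones (theorem 2).

Our main quantitative result, theorem 3, locates the smoothness at which local consequences reappear. It gives a construction and a lower bound for matrices in general position. They match for almost every matrix, for every rational one, and whenever $m=n+1$.

We know of no earlier result of this kind for independent sources. Cui and Xu (2026) offset parameter perturbations by changing the latent law in a different class of latent variable models. Our lower bound follows the metric entropy approach to superpositions of functions (Vitushkin, 1954; Kolmogorov & Tikhomirov, 1959); the difficulty here is that the sources obey no smoothness or tail bound. The constant in theorem 3 belongs to the sum-difference problems of Katz and Tao (1999), whose sensitivity to arithmetic is studied by Tao (2025). A similar gap between rational and generic matrices is known for interference channels (Wu, Shamai, & Verdú, 2015).

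Section 2 develops a way of adding mixtures on a bounded set. Section 3 applies it to smooth densities, and section 4 treats the critical smoothness.

## 2 Local Mixtures and Their Superposition

Throughout, $\mathbf A=(\mathbf a_1,\dots,\mathbf a_m)$ is a real $n\times m$ matrix of rank $n$ with no zero column. The letters $c,C$ denote positive constants that may change from line to line.

For a tuple $\mu=(\mu_1,\dots,\mu_m)$ of finite nonnegative measures on $\mathbb R$, let $M_{\mathbf A}(\mu)$ be the image of $\mu_1\otimes\dots\otimes\mu_m$ under $\mathbf A$. We write $|\mu_j|$ for total mass and call $w(\mu):=\prod_j|\mu_j|$ the *weight*. Measures are identified with their densities.

**Definition 1.** *A function $q$ is an* $\mathbf A$-mixture *on an open set $U$ if $q=M_{\mathbf A}(\mu)$ on $U$ for some tuple $\mu$. A* packet *is a tuple of nonzero, nonnegative, compactly supported $\mathcal C^\infty$-functions.*

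Thus, a positive integrable $q$ is an $\mathbf A$-mixture on $U$ exactly when it is proportional to the conditional density of $\mathbf{AS}$ given $\mathbf{AS}\in U$, for some independent $\mathbf S$. Multiplying the components of a packet by constants, we can give them all mass $w^{1/m}$ without changing the mixture. We call this *balancing*.

**Definition 2.** *$\mathbf A$ is* irreducible *if $m\ge2$ and, for every nonempty proper subset $J\subset\{1,\dots,m\}$, the spans of $\{\mathbf a_j:j\in J\}$ and $\{\mathbf a_j:j\notin J\}$ have nonzero intersection. It is in* general position *if $m>n\ge2$ and any $n$ columns are linearly independent.*

Irreducibility says that the dimensions of the two spans add up to more than $n$. It is therefore an open condition, and general position implies it.

**Lemma 1.** *Let $\mathbf A$ be irreducible, $U$ bounded and open, and $\mu^0,\mu^1,\dots$ a finite or infinite sequence of packets with $\sum_k|\mu^k_j|<\infty$ for all $j$. There are $\mathbf z\in\ker\mathbf A$ and numbers $T_0=0,T_1,\dots$ such that the functions*
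$$f_j:=\sum_k\mu_j^k(\cdot-T_kz_j)$$
*are $\mathcal C^\infty$, each vanishes on a half-line, and*
$$M_{\mathbf A}(f)=\sum_kM_{\mathbf A}(\mu^k)\quad\text{on }U.$$
*The $T_k$ depend on the packets only through their supports. If all supports lie in $[-R,R]$, we can have $|T_kz_j|\le Ck^{m-1}$, with $C$ depending only on $\mathbf A,U,R$. The packet $\mu^0$ may be omitted.*

**Proof.** For nonempty proper $J$, irreducibility says that the linear map $\mathbf z\mapsto\mathbf v_J:=\sum_{j\in J}z_j\mathbf a_j$ is not identically zero on $\ker\mathbf A$. Choose $\mathbf z\in\ker\mathbf A$ with all $\mathbf v_J\neq\mathbf 0$. In particular, all $z_j\ne0$.

Expand $M_{\mathbf A}(f)$ as a sum over tuples $(k_1,\dots,k_m)$. The constant tuple $(k,\dots,k)$ contributes $M_{\mathbf A}(\mu^k)$, since $\mathbf{Az}=\mathbf 0$. Consider a nonconstant tuple whose maximum $k$ is attained on $J$. It contributes a compactly supported measure translated by
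$$T_k\mathbf v_J+\sum_{j\notin J}T_{k_j}z_j\mathbf a_j .$$
Once $T_0,\dots,T_{k-1}$ are fixed, this contribution misses $U$ unless $T_k$ lies in a certain bounded interval.

There are at most $m(k+1)^{m-1}$ such tuples. Choose $T_k$ outside all their intervals, and large enough that each $\mu_j^k(\cdot-T_kz_j)$ is supported in $\{s:s\operatorname{sgn}z_j\ge k\}$. Then the sums $f_j$ are locally finite and vanish on half-lines.

If the supports lie in $[-R,R]$, the excluded intervals have uniformly bounded length, and the last requirement follows from $T_k\ge(k+R)/\min_j|z_j|$. This gives the bound. ∎

It remains to write a given function as a sum of packet mixtures with small weights. For noninteger $\alpha>0$, let $\mathcal C^\alpha$ be the usual Hölder space on $\mathbb R^n$. Its norm $\|\cdot\|_\alpha$ is the maximum of the sup norms of the derivatives of order at most $\lfloor\alpha\rfloor$ and the Hölder seminorms of the highest ones. Let $\mathcal C^\alpha_+$ be the open subset of functions with positive infimum. Hölder exponents are always nonintegers below.

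Given $\alpha$, let $b$ be the cardinal B-spline of order $r=\lceil\alpha\rceil+3$, and let $B:=b\otimes\dots\otimes b$. We use the following standard facts (de Boor, 2001). The function $b$ is nonnegative, compactly supported, of class $\mathcal C^{r-2}$, and has integral 1. It is a finite linear combination of the $b(2\cdot-k)$. Its integer translates sum to 1, and their locally finite linear combinations include all polynomials of degree less than $r$. The translates that do not vanish on $(0,1)$ are linearly independent there.

**Lemma 2.**

*i. If $q\ge1/4$ and $\|q\|_\alpha\le\Lambda$, then*
$$q=\sum_{l\ge0}\sum_{\mathbf k\in\mathbb Z^n}c_{l,\mathbf k}B(2^l\cdot-\mathbf k),\qquad 0\le c_{l,\mathbf k}\le C2^{-l\alpha},$$
*with $C$ depending only on $n,\alpha,\Lambda$.*

*ii. If $|c_{l,\mathbf k}|\le2^{-l\alpha}$ and the $\lambda_{l,\mathbf k}$ are probability measures on the ball of radius $\eta\le1$ about $\mathbf 0$, then*
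$$\Big\|\sum_{l,\mathbf k}c_{l,\mathbf k}\,(B-B*\lambda_{l,\mathbf k})(2^l\cdot-\mathbf k)\Big\|_\alpha\le C\eta,$$
*with $C$ depending only on $n,\alpha$.*

**Proof.** *i.* By linear independence, there is a bounded $\tilde B$ supported in $[0,1]^n$ with $\int\tilde B\,B(\cdot-\mathbf k)=\delta_{\mathbf 0\mathbf k}$. Summing over $\mathbf k$ gives $\int\tilde B=1$. Set
$$P_lq:=\sum_{\mathbf k}\Big(\int q(2^{-l}(\mathbf k+\mathbf x))\tilde B(\mathbf x)\,d\mathbf x\Big)B(2^l\cdot-\mathbf k).\tag{2.1}$$
The operator $P_l$ acts locally at scale $2^{-l}$ and is uniformly bounded in the sup norm. It fixes all splines of level $l$, including the polynomials of degree less than $r$. Taylor's formula gives $\|q-P_lq\|_\infty\le C\Lambda2^{-l\alpha}$. Hence, $P_lq-P_{l-1}q$ is a spline of level $l$ whose coefficients, by equation 2.1, have modulus at most $C_1\Lambda2^{-l\alpha}$.

The coefficients of $P_{l_0}q$ are at least $1/4-C\Lambda2^{-l_0\min(\alpha,1)}$. Choose $l_0$ so that this exceeds $\sum_{l>l_0}C_1\Lambda2^{-l\alpha}$, and write
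$$q=P_{l_0}q+\sum_{l>l_0}(P_lq-P_{l-1}q).$$
Add $C_1\Lambda2^{-l\alpha}$ to every coefficient of level $l>l_0$, and subtract the sum of these numbers from every coefficient of level $l_0$. The function is unchanged, and the coefficients are as required.

*ii.* For $0\le s\le\lceil\alpha\rceil$, the derivatives of order $s$ of the level $l$ sum are bounded by $C\eta2^{l(s-\alpha)}$. These bounds are summable for $s\le\lfloor\alpha\rfloor$. For $s=\lfloor\alpha\rfloor$, the increment of a derivative of order $s$ over a distance $h$ is at most
$$C\eta\sum_l2^{l(s-\alpha)}\min(1,2^lh)\le C\eta h^{\alpha-s}.\qquad∎$$

The next lemma shows that it is enough to produce each level up to small displacements of its splines.

**Definition 3.** *Let $0<\theta\le1$. The pair $(\alpha,\theta)$ is* admissible *for $\mathbf A$ and $U$ if, for each $\eta\in(0,1]$, there is a summable sequence $(\gamma_l)$ with the following property. For every $l\ge0$ and all coefficients $0\le c_{\mathbf k}\le2^{-l\alpha}$, there are finitely many packets with $\sum w^\theta\le\gamma_l$ whose mixtures add up on $U$ to*
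$$\sum_{\mathbf k}c_{\mathbf k}(B*\lambda_{\mathbf k})(2^l\cdot-\mathbf k),$$
*for some probability measures $\lambda_{\mathbf k}$ on the ball of radius $\eta$ about $\mathbf 0$.*

**Lemma 3.** *Let $(\alpha,\theta)$ be admissible. Every $q$ with $q\ge1/\Lambda$ and $\|q\|_\alpha\le\Lambda$ is, on $U$, a countable sum of packet mixtures with $\sum w^\theta\le C$. The constant depends only on $n,\alpha,\theta,\Lambda$ and the sequences $(\gamma_l)$. Up to constant factors, the packets are among those of definition 3.*

**Proof.** After scaling $q$ and enlarging $\Lambda$, we may assume that $\Lambda\ge2$ and that $q$ lies in $\mathcal K:=\{u:u\ge1,\ \|u\|_\alpha\le\Lambda\}$.

Expand $q-3/4$ by lemma 2i. Apply definition 3 to each level, dividing the coefficients by the constant of lemma 2i and multiplying the first component of each packet by it. This gives a displaced series $\tilde q$, which on $U$ is a sum of packet mixtures with $\sum w^\theta\le C$.

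By lemma 2ii, we can fix $\eta$, uniformly on $\mathcal K$, so that $e:=q-3/4-\tilde q$ has norm at most $1/4$. Then
$$q=\tilde q+\tfrac12q^*,\qquad q^*:=\tfrac32+2e\in\mathcal K.$$
Iterating gives $q=\sum_{i\ge0}2^{-i}\tilde q_i$, with $\sum w^\theta\le C\sum_i2^{-i\theta}$. ∎

## 3 Nonlocality of Underdetermined BSS

Consider the noiseless model
$$\mathbf X=\mathbf{AS}\tag{3.1}$$
with $n$ sensors and $m$ sources. We call $\mathbf S$ *regular* if its components are independent and have nongaussian $\mathcal C^\infty$-densities. Regular models with pairwise noncollinear columns are identifiable from the full law of $\mathbf X$ (Eriksson & Koivunen, 2004). For such matrices, the ambiguities below are therefore due to locality alone.

**Theorem 1 (Local universality).** *Let $\mathbf A$ be irreducible, let $t\ge2$, and let $q$ be positive and $\mathcal C^\infty$ on an open set $V\subset\mathbb R^n$.*

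*i. For every bounded open $U$ with $\overline U\subset V$, there are $c>0$ and a regular $\mathbf S$ with finite moments of order $t$ such that $p_{\mathbf{AS}}=cq$ on $U$.*

*ii. For every $\mathbf x^0\in V$, there is a regular $\mathbf S$ with finite moments of order $t$, mean $\mathbf 0$, and covariance $\mathbf I$ such that $p_{\mathbf{AS}}=q$ near $\mathbf x^0$.*

*iii. If $q$ is a polynomial and $\mathbf x^0\in V$, there are $c>0$ and a bounded regular $\mathbf S$ such that $p_{\mathbf{AS}}=cq$ near $\mathbf x^0$.*

By part ii, whitening does not help: any smooth positive germ of a white density is compatible with every irreducible $\mathbf A$ satisfying $\mathbf{AA}^\top=\mathbf I$. By part iii, even for bounded sources, the derivatives of $\ln p_{\mathbf X}$ at a point, from order one up to any fixed order, are unrestricted.

Any $\mathbf A$ can be split repeatedly along sets $J$ that violate definition 2. After permuting the sources and changing the sensor coordinates linearly, it becomes block diagonal, with each block irreducible or of size $1\times1$.

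**Corollary 1 (Completeness of the separators).** *Let $\mathbf A$ have this block diagonal form, and let $q$ be positive and $\mathcal C^\infty$ near $\mathbf x^0$. The following are equivalent:*

*i. For some independent $\mathbf S$, the vector $\mathbf{AS}$ has density $q$ near $\mathbf x^0$.*

*ii. $R_{ij}[q]\equiv0$ near $\mathbf x^0$ whenever rows $i$ and $j$ belong to different blocks.*

*In this case, $\mathbf S$ can be chosen regular, centered, and white.*

**Theorem 2 (Nearby models with the same conditional law).** *Let $\mathbf A$ be irreducible. Let $\mathbf S$ be independent, with $\mathcal C^\infty$-densities whose derivatives of every order $\ge0$ are bounded. Let $U$ be bounded and open with $p_{\mathbf{AS}}>0$ on $\overline U$, and let $\varepsilon>0$. For every $\mathbf A'$ sufficiently close to $\mathbf A$, there are $c>0$ and a regular $\mathbf S'$ with finite covariance such that*
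$$p_{\mathbf A'\mathbf S'}=c\,p_{\mathbf{AS}}\ \text{ on }U,\qquad\|p_{S'_j}-p_{S_j}\|_{L^1}<\varepsilon\ \text{ for all }j.$$

For positive source densities, $U$ may carry probability arbitrarily close to 1.

**3.1 Two-Sensor Finite Rank Case.** The mechanism is easiest to see for $\mathbf X=(S_1+S_3,S_2+S_3)$ and $q=\sum_{k=1}^Kg_k\otimes h_k$, with $g_k,h_k\ge0$ supported in $[-1,1]$. Let $S_3$ be uniform on $\{10,20,\dots,10K\}$, and take
$$p_{S_1}\propto\sum_kg_k(\cdot+10k),\qquad p_{S_2}\propto\sum_kh_k(\cdot+10k).$$
The three sources choose their indices $k$ independently, but $\mathbf X$ falls into $(-1,1)^2$ only when the indices agree. Hence, $p_{\mathbf X}\propto q$ there.

**3.2 Decomposition of Smooth Functions.** For general $q$, we need infinitely many terms with rapidly decreasing masses.

**Lemma 4.** *Let $U$ be bounded and open, and let $s\ge0$ and $\alpha>nm(s+2)$. Every $q$ with $q\ge1/\Lambda$ and $\|q\|_\alpha\le\Lambda$ equals $\sum_{k\ge1}M_{\mathbf A}(\mu^k)$ on $U$, for packets supported in $[-R,R]$ that satisfy*
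$$\sum_kk^s|\mu_j^k|\le C\quad\text{for all }j.$$
*The constants $R,C$ are uniform over such $q$ and over a neighborhood of $\mathbf A$.*

**Proof.** Order the columns so that the first $n$ form an invertible matrix $\mathbf A_0$. Replace $q$ by $|\det\mathbf A_0|\,q\circ\mathbf A_0$ and $U$ by a ball containing $\mathbf A_0^{-1}U$. This reduces the claim, locally uniformly, to $\mathbf A=(\mathbf I\,|\,\mathbf A_1)$.

Put $\theta:=1/(m(s+2))$. To check admissibility, let $N=2^l$, and let $g$ be a smooth probability density supported very near 0. For each of the $O(N^n)$ indices $\mathbf k$ with $c_{\mathbf k}>0$ whose spline has support within distance 1 of $U$, take the packet
$$\big(c_{\mathbf k}b(N\cdot-k_1)*g,\ b(N\cdot-k_2)*g,\ \dots,\ b(N\cdot-k_n)*g,\ g,\dots,g\big).\tag{3.2}$$
Its mixture is $c_{\mathbf k}B(N\cdot-\mathbf k)*M_{\mathbf A}(g,\dots,g)$, which has the form required in definition 3 if $g$ is narrow enough. Its weight is at most $N^{-\alpha}$. We may thus take $\gamma_l=C2^{l(n-\alpha\theta)}$, independently of $\eta$ and $\mathbf A_1$, and all supports lie in a fixed interval.

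Apply lemma 3, and arrange the packets by decreasing weight. Then $w(\mu^k)^\theta\le C/k$. After balancing, $|\mu_j^k|\le Ck^{-s-2}$. ∎

**3.3 Proofs of the Nonlocality Results.**

**Proof of Theorem 1.** For parts i and ii, replace $q$ by $\chi q+1-\chi$, with a suitable smooth cutoff $\chi$ supported in $V$. Then $q\in\mathcal C_+^\alpha$ for all $\alpha$. Put $s:=t(m-1)$.

*i.* Apply lemmas 4 and 1. The resulting functions satisfy
$$\int(1+|x|^t)f_j(x)\,dx\le C\sum_kk^s|\mu_j^k|<\infty.\tag{3.3}$$
Normalize them to probability densities. They are nongaussian because they vanish on half-lines.

*ii.* For $0<\rho\le1$, apply lemma 4 to $q(\mathbf x^0+\rho\,\cdot)$ on the unit ball. The constants do not depend on $\rho$. Fix $\mathbf s^0$ with $\mathbf{As}^0=\mathbf x^0$. Push the $j$th component of each packet forward under $x\mapsto s_j^0+\rho x$, and multiply it by $\rho^{n/m}$. The new packets represent $q$ on the ball of radius $\rho$ about $\mathbf x^0$. Their supports lie in a fixed interval, and $\sum_kk^s|\mu_j^k|\le C\rho^{n/m}$.

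Add a packet
$$\mu_j^0:=\sum_{i=1}^3\beta_{ji}\,g(\cdot-u_{ji}),\qquad\beta_{ji}>0.\tag{3.4}$$
Here, $(u_{j1},u_{j2},u_{j3})$ is close to $(-2,0,2)$, and the points are chosen so that none of the $3^m$ vectors $\sum_ju_{j,i_j}\mathbf a_j$ equals $\mathbf x^0$. For a narrow smooth probability density $g$, the mixture of $\mu^0$ then vanishes near $\mathbf x^0$.

Apply lemma 1 on the unit ball about $\mathbf x^0$. The shifts do not depend on the $\beta_{ji}$. As in equation 3.3, the terms with $k\ge1$ contribute $O(\rho^{n/m})$ to the moments of $f_j$ of orders $0,1,2$.

Requiring these moments to be $1,0,1$ gives three linear equations for $\beta_{j1},\beta_{j2},\beta_{j3}$. They are a small perturbation of a Vandermonde system with solution $(1/8,3/4,1/8)$. For small $\rho$, the solution is positive, and the $f_j$ are the desired densities.

*iii.* We may assume $\mathbf A=(\mathbf I\,|\,\mathbf A_1)$ and take splines of order $r>\deg q$. Let $q>0$ on the closed ball of radius $4\rho$ about $\mathbf x^0$. Convolution with $M_{\mathbf A}(g,\dots,g)$ acts on the polynomials of degree at most $\deg q$, and it tends to the identity as $g$ narrows. We can therefore write $q=\tilde q*M_{\mathbf A}(g,\dots,g)$, where the polynomial $\tilde q$ is positive on that ball and the second factor is supported within distance $\rho$ of $\mathbf 0$.

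We have $\tilde q=P_l\tilde q$. For large $l$, equation 2.1 gives positive coefficients to all splines meeting the ball of radius $2\rho$. On the ball of radius $\rho$, the function $q$ is thus a finite sum of mixtures of packets of the form 3.2. Lemma 1 yields compactly supported sources. ∎

**Proof of Corollary 1.** Under i, the groups of sensors are independent. On a small box, $q$ is therefore a product of functions of the separate groups, which gives ii.

Conversely, $R_{ij}[q]=q^2\partial_i\partial_j\ln q$. So ii implies that on a small box, $q$ is a product of positive smooth functions of the groups (Lin, 1998). Apply theorem 1ii to each irreducible block. For a $1\times1$ block, cut off the prescribed source density to a very short interval. Then add three bumps away from that interval, as in equation 3.4, to fix its mass, mean, and variance. ∎

**Proof of Theorem 2.** Order the columns so that $\mathbf A=(\mathbf A_0\,|\,\mathbf A_1)$ with $\mathbf A_0$ invertible. For densities $f_j$,
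$$M_{\mathbf A}(f)(\mathbf x)=\frac1{|\det\mathbf A_0|}\int(f_1\otimes\dots\otimes f_n)\big(\mathbf A_0^{-1}(\mathbf x-\mathbf A_1\mathbf u)\big)\,(f_{n+1}\otimes\dots\otimes f_m)(\mathbf u)\,d\mathbf u.$$
Let $\mu_j^0:=p_{S_j}\psi(\cdot/L)$, where $0\le\psi\le1$ is a compactly supported smooth cutoff equal to 1 near 0. Put $p:=p_{\mathbf{AS}}$ and $p':=M_{\mathbf A'}(\mu^0)$. By the formula and dominated convergence, $p'\to p$ locally uniformly with all derivatives as $(\mathbf A',L)\to(\mathbf A,\infty)$.

Choose a smooth cutoff $0\le\chi\le1$, equal to 1 on $U$ and compactly supported in $\{p>0\}$. Fix $\alpha$ as in lemma 4 for $s=2(m-1)$. For $\delta>0$, set
$$q:=\chi\Big(p+\frac{p-p'}\delta\Big)+1-\chi.$$
There is a $\Lambda$, independent of $\delta$, such that $q\ge1/\Lambda$ and $\|q\|_\alpha\le\Lambda$ once $(\mathbf A',L)$ is close enough to $(\mathbf A,\infty)$, depending on $\delta$.

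Lemma 4 then gives $\delta q=\sum_{k\ge1}M_{\mathbf A'}(\mu^k)$ on $U$, with $\sum_kk^s|\mu_j^k|\le C\delta^{1/m}$. Since $\mathbf A'$ is irreducible, lemma 1 gives smooth functions $f_j$, with finite second moments and vanishing on half-lines, such that
$$M_{\mathbf A'}(f)=p'+\delta q=(1+\delta)p\quad\text{on }U.$$
Moreover,
$$\|f_j-p_{S_j}\|_{L^1}\le C\delta^{1/m}+\|\mu_j^0-p_{S_j}\|_{L^1}.$$
Choose $\delta$ small, then $L$ large and $\mathbf A'$ close to $\mathbf A$, and normalize the $f_j$. ∎

## 4 The Critical Smoothness

We now ask how far the smoothness assumption on $q$ can be lowered when no moment condition is placed on the sources. In this section, $\mathbf A$ is in general position. Write $\pi_j$ for the $j$th coordinate on $\mathbb R^m$, and set
$$d:=m-n,\qquad\kappa_0:=\frac{m-1}{m-n}>1.$$

**Definition 4.** *The* critical exponent *$\alpha^*(\mathbf A)$ is the infimum of the $\alpha$ for which every $q\in\mathcal C_+^\alpha$ is an $\mathbf A$-mixture on every bounded open set. The* projection constant *$\kappa(\mathbf A)$ is the largest $\kappa$ such that*
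$$|\pi_jG|^\kappa\le\prod_{i\ne j}|\pi_iG|\tag{4.1}$$
*for all $j$ and all nonempty finite $G\subset\ker\mathbf A$.*

**Theorem 3 (Critical smoothness).** *Let $\mathbf A$ be in general position.*

*i. If $\alpha>(n-1)\kappa(\mathbf A)$, then every $q\in\mathcal C_+^\alpha$ is an $\mathbf A$-mixture on every bounded open set, with regular sources.*

*ii. Suppose that $\alpha<(n-1)\kappa_0$, or that $\mathbf A$ is rational and $\alpha<(n-1)\kappa(\mathbf A)$. Then, outside a meager subset of $\mathcal C_+^\alpha$, no function is an $\mathbf A$-mixture on any nonempty open set.*

*iii. We have $\kappa_0\le\kappa(\mathbf A)\le n$. If the entries of $\mathbf A$ are algebraically independent over $\mathbb Q$, then $\kappa(\mathbf A)=\kappa_0$.*

*Consequently,*
$$\alpha^*(\mathbf A)=\frac{(n-1)(m-1)}{m-n}$$
*for almost every $\mathbf A$, and for every $\mathbf A$ in general position if $m=n+1$. For rational $\mathbf A$ in general position, $\alpha^*(\mathbf A)=(n-1)\kappa(\mathbf A)$.*

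The lower bound ii allows arbitrary source laws, including singular ones and ones without moments.

**4.1 Example with Two Sensors.** For $n=2$, the critical exponent is 2 with three sources. With four sources, it is $3/2$ for almost every matrix. Now take
$$\mathbf A=\begin{pmatrix}1&0&1&1\\0&1&1&-1\end{pmatrix}.$$
Up to sign, the coordinates on its kernel are $u+v$, $u-v$, $u$, and $v$. The substitutions $(u,v)\mapsto(u,-v)$ and $(u,v)\mapsto(u+v,u-v)$ permute these forms transitively, up to nonzero factors. It therefore suffices to consider equation 4.1 with $u-v$ on the left.

Theorem 1.1 of Katz and Tao (1999) states that if $u$, $v$, and $u+v$ each take at most $N$ values on a finite set of pairs, then $u-v$ takes at most $N^{11/6}$ values. So if $u-v$ takes $K$ values, one of the other forms takes at least $K^{6/11}$. The remaining two determine the pair, so the product of their numbers of values is at least $K$. Hence, $\kappa(\mathbf A)\ge17/11$.

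In the other direction, Katz and Tao use the six pairs of distinct elements of $\{0,1,3\}$. On these, $u-v$ takes six values and each other form takes three. Thus,
$$\frac32<\frac{17}{11}\le\alpha^*(\mathbf A)\le\frac{\ln27}{\ln6}<1.84.$$
In particular, the critical exponent is discontinuous at this matrix.

**4.2 Construction above the Threshold.** The packets of equation 3.2 carry one spline each. We now let one packet carry many whole rows of splines. The first source stores the rows, and the other sources jointly select a row and move it into place. For $E=(E_2,\dots,E_m)$, with finite $E_j\subset\mathbb R$, define the finite set
$$Z(E):=\{\mathbf z\in\ker\mathbf A:z_j\in E_j\text{ for }j\ge2\}.$$

**Lemma 5.** *Let $\kappa'>\kappa(\mathbf A)$. After a fixed relabeling of the sources, the following holds for every $K\ge1$. There are sets $E_j$ with $\prod_{j\ge2}|E_j|\le CK^{\kappa'}$ and a set $G\subset Z(E)$ with $|G|\ge K$, such that no element of $G$ shares its first coordinate with another element of $Z(E)$.*

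The proof passes to powers with fixed total costs, a device familiar from the theory of tensor degenerations (Strassen, 1991).

**Proof.** After relabeling, there is a finite $G_0\subset\ker\mathbf A$ such that
$$v:=\prod_{j\ge2}|D_j|<u^{\kappa'},\qquad D_j:=\pi_jG_0,\quad u:=|\pi_1G_0|\ge2.$$
Assign distinct powers of two $\omega_j(e)$ to the pairs $(j,e)$ with $j\ge2$ and $e\in D_j$. Distinct elements of $Z(D)$ then have distinct costs $\sum_{j\ge2}\omega_j(z_j)$. For each value in $\pi_1G_0$, select the cheapest element of $Z(D)$ with that first coordinate. This gives a set $G_1$ of size $u$.

Among the sequences $(\mathbf z^1,\dots,\mathbf z^k)\in G_1^k$, at least $u^k/(Ck)^{m-1}$ share the same totals $t_j=\sum_i\omega_j(z_j^i)$ for all $j\ge2$. Let $\mathbb F$ be the field generated by the entries of $\mathbf A$ and the sets $D_j$. Choose real $\tau_1,\dots,\tau_k$ linearly independent over $\mathbb F$. Let $G$ consist of the vectors $\sum_i\tau_i\mathbf z^i$ for these sequences, and put
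$$E_j:=\Big\{\sum_i\tau_ie_i:e_i\in D_j,\ \sum_i\omega_j(e_i)=t_j\Big\}.$$

Let $\mathbf y\in Z(E)$. Its first coordinate is an $\mathbb F$-linear combination of the others, so $\mathbf y=\sum_i\tau_i\mathbf y^i$ with unique $\mathbf y^i\in\mathbb F^m$. Linear independence gives $\mathbf y^i\in Z(D)$.

Suppose $\mathbf y$ has the same first coordinate as $\sum_i\tau_i\mathbf z^i\in G$. Then $y_1^i=z_1^i$ for all $i$, so each $\mathbf y^i$ costs at least as much as $\mathbf z^i$. Both total costs equal $\sum_jt_j$. Hence, $\mathbf y^i=\mathbf z^i$ for all $i$.

Finally, choose $1<u_1<u$ with $v\le u_1^{\kappa'}$. For $k\ge k_0$, we have $|G|\ge u_1^k$ and $\prod_j|E_j|\le v^k\le u_1^{k\kappa'}$. Take the least $k\ge k_0$ with $u_1^k\ge K$. ∎

**Proof of Theorem 3i.** Choose $\kappa'>\kappa(\mathbf A)$ with $(n-1)\kappa'<\alpha$, and relabel as in lemma 5. Change sensor coordinates so that $\mathbf A=(\mathbf I\,|\,\mathbf A_1)$; the kernel is unchanged. It suffices to show that $(\alpha,1/m)$ is admissible for a given bounded $U$. Lemma 3, balancing, and lemma 1 then produce regular sources.

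Fix $\eta$, let $N=2^l$, and let $0\le c_{\mathbf k}\le N^{-\alpha}$. Constants below do not depend on $l$ or on the coefficients. A prime on a vector deletes its first coordinate. For a suitable $R_0$, only indices with $|\mathbf k|_\infty\le R_0N$ can contribute on $U$. For $|\mathbf k'|_\infty\le R_0N$, define the row
$$F_{\mathbf k'}(x):=\sum_{|k_1|\le R_0N}c_{\mathbf k}\,b(Nx-k_1),\qquad\int F_{\mathbf k'}\le CN^{-\alpha}.$$
Let $Q_{\mathbf k'}\subset\mathbb R^{n-1}$ be the open ball of radius $\eta/(2N)$ about $\mathbf k'/N$. These balls are disjoint.

*Positioning the rows.* Take $E$ and $G$ from lemma 5 with $K=N^{n-1}$. For $e\in E_j$, choose independent offsets $\xi_j(e)$, uniform on $[-R_1,R_1]$ if $2\le j\le n$ and on $[-1,1]$ if $j>n$. For $\mathbf z\in G$, put
$$\mathbf y(\mathbf z):=\sum_{j\ge2}\xi_j(z_j)\mathbf a_j.$$
For a large constant $R_1$, the density of $\mathbf y'(\mathbf z)$ equals $(2R_1)^{-(n-1)}$ on all the balls. So $\mathbf y'(\mathbf z)$ lies in a given ball with probability $\varrho=cN^{-(n-1)}$.

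By general position, distinct $\mathbf z,\tilde{\mathbf z}\in G$ differ in at least $n+1$ coordinates. Choose $n-1$ of these indices, all different from 1. The corresponding $\mathbf a_j'$ form a basis of $\mathbb R^{n-1}$. Condition on all offsets except the $\xi_j(z_j)$ with these indices. This fixes $\mathbf y(\tilde{\mathbf z})$ and leaves $\mathbf y'(\mathbf z)$ with density at most $C$. Both points therefore lie in a given ball with probability at most $C\varrho^2$.

The number $Y$ of $\mathbf z\in G$ landing in a given ball thus satisfies $\mathbb EY\ge c$ and $\mathbb EY^2\le\mathbb EY+C(\mathbb EY)^2$. By Cauchy-Schwarz, $\mathbb P(Y>0)$ is bounded below by a positive constant. A union bound shows that some collection of $O(l+1)$ offset choices hits all the balls.

Assign to each $\mathbf k'$ one offset choice and one $\mathbf z=\mathbf z(\mathbf k')\in G$ with $\mathbf y'(\mathbf z)\in Q_{\mathbf k'}$.

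*Building the packets.* For each offset choice and a large $T$, set
$$\begin{aligned}
\mu_1&:=\sum_{\mathbf k'\text{ assigned}}F_{\mathbf k'}\big(\cdot-Tz_1+y_1(\mathbf z)\big),&&\mathbf z=\mathbf z(\mathbf k'),\\
\mu_j&:=\sum_{e\in E_j}b\big(N(\cdot-Te-\xi_j(e))\big),&&2\le j\le n,\\
\mu_j&:=\sum_{e\in E_j}\delta_{Te+\xi_j(e)},&&j>n.
\end{aligned}$$
Discard choices with $\mu_1=0$.

The term of $M_{\mathbf A}(\mu)$ indexed by $(\mathbf k',e_2,\dots,e_m)$ is supported within bounded distance of $T\mathbf A(z_1,e_2,\dots,e_m)$. For large $T$, it stays at distance more than 1 from $U$ unless $(z_1,e_2,\dots,e_m)\in Z(E)$. By lemma 5, this happens only when $e_j=z_j$ for all $j\ge2$. In that case, the term is
$$F_{\mathbf k'}(x_1)\prod_{j=2}^nb\big(N(x_j-y_j(\mathbf z))\big),$$
which is the required row, displaced by less than $\eta/(2N)$.

Convolve each $\mu_j$ with a sufficiently narrow smooth probability density. This gives packets as in definition 3, each of weight at most
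$$CN^{n-1-\alpha}\cdot N^{-(n-1)}\prod_{j\ge2}|E_j|\le CN^{(n-1)\kappa'-\alpha}.$$
We may take $\gamma_l=C(l+1)2^{l((n-1)\kappa'-\alpha)/m}$, which is summable. ∎

**4.3 Lower Bound.** A source may spread its mass over arbitrarily many unit intervals. We first show that only a few of them can have an appreciable effect on a bounded window.

Let $\Gamma:=\{\mathbf z\in\mathbb Z^m:|\mathbf{Az}|\le R\}$. Put $\kappa:=\kappa_0$, or $\kappa:=\kappa(\mathbf A)$ if $\mathbf A$ is rational. We claim that
$$|\pi_jG|^\kappa\le C\prod_{i\ne j}|\pi_iG|\quad\text{for all $j$ and all finite }G\subset\Gamma.\tag{4.2}$$

By general position, any $d$ coordinates determine an element of $\Gamma$ up to $C$ possibilities. So $|G|\le C\prod_{i\in I}|\pi_iG|$ whenever $|I|=d$. Taking the geometric mean over all such $I$ with $j\notin I$ gives equation 4.2 for $\kappa_0$. The same argument on $\ker\mathbf A$, with $C=1$, shows that $\kappa(\mathbf A)\ge\kappa_0$.

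If $\mathbf A$ is rational, $\Gamma$ lies in finitely many translates of $\ker\mathbf A$. Applying equation 4.1 to each gives equation 4.2 for $\kappa(\mathbf A)$.

**Lemma 6.** *Let $1/\kappa<\sigma<1$, and let $w_i:\mathbb Z\to[0,1]$ have sum at most 1 for each $i$. Define*
$$h_j(e):=\sum_{\mathbf z\in\Gamma,\ z_j=e}\ \prod_{i\ne j}w_i(z_i).$$
*Then $\sum_eh_j(e)^\sigma\le C$, with $C$ independent of the $w_i$.*

The first step below is a known random perturbation bound (Balog, Tripuraneni, Ghahramani, & Weller, 2017). We include its proof.

**Proof.** Take $j=1$. By monotone convergence, we may assume that the $w_i$ have finite support. Let the $\zeta_i(e)$ be independent copies of a variable $\zeta$ with $\mathbb P(\zeta\le s)=\exp(-1/s)$, and put $W_i(e):=w_i(e)\zeta_i(e)$.

For numbers $c_e\ge0$, the variable $\max_ec_e\zeta_i(e)$ has the law of $(\sum_ec_e)\zeta$. Also, $\gamma:=\mathbb E\zeta^\sigma$ is finite. For any set $F$ of tuples $(z_2,\dots,z_m)$,
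$$\mathbb E\max_F\prod_{i\ge2}W_i(z_i)^\sigma\ge\gamma^{m-1}\Big(\sum_F\prod_{i\ge2}w_i(z_i)\Big)^\sigma,\tag{4.3}$$
where an empty maximum is 0. This follows by induction on the number of factors. Move the expectation over $\zeta_3,\dots,\zeta_m$ inside the maximum over $z_2$, which can only decrease the left side. Apply the induction hypothesis to each section of $F$, and then use the identity in law for $\zeta_2$.

Let $H(e)$ be the maximum in equation 4.3 for the fiber $F=\{(z_2,\dots,z_m):(e,z_2,\dots,z_m)\in\Gamma\}$. It now suffices to bound $\mathbb E\sum_eH(e)$.

Put $N_i(s):=|\{e:W_i(e)>s\}|$. For each $e$ with $H(e)>0$, select a maximizer. Group the maximizers according to the numbers $s_i\in2^{\mathbb Z}$ with $s_i<W_i(z_i)\le2s_i$. By equation 4.2, a group has at most $C\prod_iN_i(s_i)^{1/\kappa}$ members. Hence,
$$\sum_eH(e)\le C\prod_{i\ge2}\ \sum_{s\in2^{\mathbb Z}}s^\sigma N_i(s)^{1/\kappa}.$$

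The factors are independent, and $\mathbb EN_i(s)\le\sum_ew_i(e)/s\le1/s$. Jensen's inequality and the integrality of $N_i(s)$ give
$$\mathbb EN_i(s)^{1/\kappa}\le\min(s^{-1/\kappa},s^{-1}).$$
The resulting sums converge because $1/\kappa<\sigma<1$. ∎

**Proof of Theorem 3ii.** Since $\alpha<(n-1)\kappa$, we can choose $\sigma\in(1/\kappa,1)$, $\beta>\alpha$, and $\varepsilon>0$ with
$$\beta\sigma+1+\varepsilon<n.\tag{4.4}$$
Fix an open cube $Q$. Let $\mathcal F$ be the set of $q\in\mathcal C^\alpha$ that equal $M_{\mathbf A}(\mu)$ on $Q$ for some $\mu$ with all $|\mu_j|\le1$. We show that $\mathcal F$ is nowhere dense. Taking positive integer multiples of $\mathcal F$, and all cubes with rational corners, then proves the claim.

Fix a nonzero smooth $\phi$, compactly supported in $(0,1)^n$, with $0\le\phi\le1$. For large $N$, let $\phi_1,\dots,\phi_D$ be the functions $\phi(N\cdot-\mathbf k)$ whose grid cubes lie in $Q$. Their number $D$ is comparable to $N^n$. Put
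$$\Phi(\mu):=\Big(\int\phi_i\,dM_{\mathbf A}(\mu)\Big)_{i\le D}.$$
The $\ell^1$-distance between two such vectors is obtained by testing the difference of the mixtures against a function $\psi=\sum_i\pm\phi_i$. Every such $\psi$ is supported in $Q$, is bounded by 1, and has derivatives of order $s$ bounded by $C_sN^s$.

We claim that the vectors $\Phi(\mu)$ with all $|\mu_j|\le1$ can be covered by $\exp(o(N^n))$ closed $\ell^1$-balls of radius $CN^{-\beta}$.

*Discarding intervals.* Choose $R$ so that $\mathbf{As}\in Q$ implies $\lfloor\mathbf s\rfloor\in\Gamma$. Apply lemma 6 to $w_j(e):=\mu_j([e,e+1))$. Delete from each $\mu_j$ all intervals $[e,e+1)$ with $h_j(e)\le N^{-\beta}$. The mass lost in $Q$ is at most
$$\sum_j\ \sum_{e\text{ deleted}}w_j(e)h_j(e)\le mN^{-\beta}.$$
At most $CN^{\beta\sigma}$ intervals remain for each source.

*Passing to atoms.* Cut each remaining interval into $\lceil N^{1+\varepsilon}\rceil$ equal pieces, and fix an integer $s\ge\beta/\varepsilon$. By Carathéodory's theorem, the measure on each piece can be replaced by a nonnegative measure on its closure with at most $s+1$ atoms and the same moments of orders $0,\dots,s-1$.

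Make this replacement one source at a time. Taylor's formula in that source variable shows that $\Phi$ changes by at most $CN^sN^{-(1+\varepsilon)s}\le CN^{-\beta}$. Allowing zero masses, we may now assume that every source has exactly $L$ labeled atoms, where $L=O(N^{\beta\sigma+1+\varepsilon})$.

*Counting configurations.* The positions of the atoms are unbounded, so we classify them by their effect near $Q$. Choose $R'$ with $Q\subset[-R'+1,R'-1]^n$, and record two kinds of data:

- Each mass, rounded down to a multiple of $N^{-\beta}/L$.
- The sign of $(\mathbf{As})_i-t$, for every choice $\mathbf s$ of one atom per source, every $i\le n$, and every $t\in N^{-\beta-1}\mathbb Z\cap[-R',R']$.

Suppose two configurations have the same record. Then corresponding points $\mathbf{As}$ are either both outside $Q$ or within $N^{-\beta-1}$ of each other in every coordinate. The mass vectors of corresponding sources differ by at most $N^{-\beta}$ in $\ell^1$. The two vectors $\Phi$ therefore differ by at most $CN^{-\beta}$.

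There are $N^{O(L)}$ choices of rounded masses. The signs are those of $H=N^{O(1)}$ affine functions of the $mL$ positions. Now $H$ affine functions on $\mathbb R^k$ have at most $\sum_{i\le k}2^i\binom Hi\le(2H+1)^k$ sign patterns. This follows by induction, since a new hyperplane adds at most twice the number of patterns occurring on it.

The number of records is thus $\exp(O(L\ln N))$, which is $\exp(o(N^n))$ by equation 4.4. This proves the covering claim.

*Comparing volumes.* Suppose that $\mathcal F$ is dense in a ball about $q_0$ in $\mathcal C^\alpha$. For a small $c$ independent of $N$, that ball contains all the functions
$$q_0+cN^{-\alpha}\sum_it_i\phi_i,\qquad|t_i|\le1.$$
Their integrals against the $\phi_i$ fill a cube in $\mathbb R^D$ of side $c'N^{-\alpha-n}$. Our finitely many closed balls must cover this cube.

Each ball has volume $(2CN^{-\beta})^D/D!\le(C'N^{-\beta-n})^D$. So at least $(c''N^{\beta-\alpha})^D$ balls are needed, which exceeds $2^D$ for large $N$. This contradicts the covering claim. ∎

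**4.4 The Generic Projection Constant.** The last step uses sets of polynomials in the matrix entries, as in real interference alignment (Motahari, Oveis-Gharan, Maddah-Ali, & Khandani, 2014).

**Proof of Theorem 3iii.** We showed $\kappa(\mathbf A)\ge\kappa_0$ in section 4.3. Take a kernel vector $\mathbf z$ with exactly $n+1$ nonzero entries. Then $G=\{\mathbf 0,\mathbf z\}$ gives $\kappa(\mathbf A)\le n$. The two bounds coincide if $m=n+1$.

Now let $\mathbf A=(\mathbf A_0\,|\,\mathbf A_1)$ have algebraically independent entries, and put $\mathbf V:=-\mathbf A_0^{-1}\mathbf A_1$. The $nm$ entries of $\mathbf A_0$ and $\mathbf V$ generate the same field as those of $\mathbf A$, so they too are algebraically independent. The kernel consists of the vectors $(\mathbf{Vt},\mathbf t)$ with $\mathbf t\in\mathbb R^d$.

Consider the polynomials in the $\nu=(n-1)d$ entries of rows $2,\dots,n$ of $\mathbf V$ that have degree less than $L$ in each variable and coefficients in $\{0,\dots,L-1\}$. Let $P\subset\mathbb R$ be the set of their values, so that $|P|=L^{L^\nu}$. Take $G:=\{(\mathbf{Vt},\mathbf t):\mathbf t\in P^d\}$.

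Algebraic independence gives $|\pi_1G|=|P|^d$. For $j>n$, we have $|\pi_jG|=|P|$. For $2\le j\le n$, the elements of $\pi_jG$ are values of polynomials of degree at most $L$ in each variable, with nonnegative integer coefficients less than $dL$. Hence,
$$|\pi_jG|\le(dL)^{(L+1)^\nu}=|P|^{1+o(1)}\qquad(L\to\infty).$$
Equation 4.1 now gives $d\,\kappa(\mathbf A)\le m-1$. ∎

## 5 Conclusion

For smooth positive densities, the separator equations between independent groups of sensors exhaust what a linear mixing model says near a point. They suffice for separation in the square case and say nothing for an irreducible underdetermined matrix. Densities and characteristic functions therefore cease to play parallel roles once there are more sources than sensors. In particular, the conditional law on a bounded window does not in general identify an underdetermined mixture without further assumptions on the sources.

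For matrices in general position, local restrictions reappear below a critical Hölder exponent. We have computed it for almost every matrix and for $m=n+1$, and expressed it as a projection constant for rational matrices. For the remaining matrices, theorem 3 gives upper and lower bounds. We have not treated the critical exponent itself, and we do not claim that the restrictions below it identify $\mathbf A$.

Except in theorem 1iii, the sources we construct may be unbounded. It would be useful to know which tail or shape conditions make the density on an open set sufficient for identification.
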